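# A Short Proof of the Complexity of Co-opetition Equilibria in Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Allies who face a common opponent seldom value outcomes in the same way. For such teams, Zhang introduced the Co-opetition Equilibrium (CoE) and its team-maximizing refinement (TMCoE). The main theorem of that work states that finding a CoE is PPAD-complete and that computing a TMCoE is NP-hard, even in three-player zero-sum games. We give a simpler proof. NP-hardness, the longest part of the original argument, now takes two paragraphs: one player names a vertex or an edge of a graph, the adversary names a vertex, and the best equilibrium utility of the team is exactly $-1/\alpha$, where $\alpha$ is the independence number. Existence and PPAD-completeness transfer from Nash equilibria through one identity. Membership in PPAD refers to a precision given in the input, since a game may have only irrational CoEs. We also reprove that a TMCoE is computable in polynomial time in zero-sum games with consistent constraints, and show by example that the accompanying exchangeability claim needs a correction.

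**Keywords:** Co-opetition; Adversarial team games; Independent set; Computational complexity

## 1 Introduction

Agencies that guard a port against a smuggler can plan their patrols together, but each has its own priorities and may ignore a plan that serves it badly. A group facing one opponent is modeled by an *adversarial team game* [14]. The classical solution concepts for these games, whether the members randomize independently or jointly [1, 14], give the whole team one utility function.

Zhang [15] removed this restriction. In a CoE, a mediator makes recommendations that each team member is willing to follow, while the adversary independently best-responds. The main theorem of [15] is the following (Corollaries 1–3 there). Games are given by explicit tables of rational utilities.

**Theorem 1.** *Every finite adversarial team game has a CoE. Moreover:*

*(a) finding a CoE, to within a precision $\epsilon>0$ given in binary, is PPAD-complete;*

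*(b) computing a TMCoE is NP-hard.*

*Both hardness results hold in three-player zero-sum games, and both apply to exact equilibria.*

The precision in (a) is implicit in [15], whose membership argument reduces to approximate fixed points. Section 6.2 shows why it is needed.

Most of the effort in [15] goes into (b). The proof adapts the satisfiability reduction of Conitzer and Sandholm [5]. It builds a game with four kinds of actions and eleven payoff rules, and then determines all its equilibria through a sequence of eliminations. However, a lower bound on the adversary's equilibrium utility is all that is required, and in a suitable game one deviation provides it.

**Contributions.**

1. We prove (b) with a vertex–edge game whose TMCoE has team utility exactly $-1/\alpha$ (Theorem 2). The analysis uses only the definition of a best response. This is the main simplification.
2. We derive existence and both halves of (a) from one identity (Lemma 1), relying on the same outside facts as [15].
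3. We shorten the argument for tractability in zero-sum games with consistent constraints. We also show that TMCoEs of these games need not be exchangeable, contrary to [15, Theorem 8].

## 2 Preliminaries

A game has players $1,\dots,n$, finite action sets $A_i$, and utilities $u_i$, extended to random actions by expectation. Let $X_i=\Delta(A_i)$ and $m=\max_i|A_i|$. The *regret* of player $i$ at a profile $\mathbf x$ of independent mixed strategies is
$$r_i(\mathbf x)=\max_{b\in A_i}u_i(b,\mathbf x_{-i})-u_i(\mathbf x).$$
The profile is an **$\epsilon$-Nash equilibrium ($\epsilon$-NE)** if all regrets are at most $\epsilon$. An **NE** is a $0$-NE.

The team is $T=\{1,\dots,n-1\}$, its utility is $u_T=\sum_{i\in T}u_i$, and player $n$ is the adversary. The game is **zero-sum** if $u_T+u_n=0$. For $S\subseteq T$ write $\mathbf A_S=\prod_{i\in S}A_i$. The team's correlated strategies form the set $X_T=\Delta(\mathbf A_T)$.

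The proof of Theorem 1 uses three published facts.

- **(F1)** A continuous map $F$ from a nonempty polytope to itself has a fixed point (Brouwer). Suppose that the polytope is given by rational inequalities, and that $F$ is polynomial-time computable on rational points and has a polynomially bounded Lipschitz constant. Then finding $\mathbf x$ with $\|F(\mathbf x)-\mathbf x\|_\infty\le\delta$, for $\delta>0$ given in binary, is in PPAD [6, 13].
- **(F2)** Given a two-player game and a rational $\epsilon>0$, finding an $\epsilon$-NE is PPAD-hard [3].
- **(F3)** Computing the size $\alpha(H)$ of a largest independent set of a graph $H$ is NP-hard [9].

## 3 Co-opetition Equilibrium

Fix $x_T\in X_T$ and $x_n\in X_n$. If a team member $i$ plays $b$ whenever the mediator recommends $a$, her expected gain is
$$g_i(a,b)=\sum_{\mathbf c\in\mathbf A_{T\setminus\{i\}}}x_T(a,\mathbf c)\bigl(u_i(b,\mathbf c,x_n)-u_i(a,\mathbf c,x_n)\bigr).\tag{1}$$

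**Definition 1.** The pair $(x_T,x_n)$ is an **$\epsilon$-CoE** if

1. $u_n(x_T,b)\le u_n(x_T,x_n)+\epsilon$ for all $b\in A_n$, and
2. $g_i(a,b)\le\epsilon$ for all $i\in T$ and $a,b\in A_i$.

A **CoE** is a $0$-CoE, and a **TMCoE** is a CoE with the largest value of $u_T$. These two notions are exactly those of [15].

## 4 Theoretical Properties of CoE

### 4.1 Existence via Nash Equilibria

**Lemma 1.** *Let $\mathbf x$ be a profile of independent mixed strategies, let $x_T=x_1\otimes\dots\otimes x_{n-1}$, and let $\epsilon\ge0$. If $\mathbf x$ is an $\epsilon$-NE, then $(x_T,x_n)$ is an $\epsilon$-CoE. If $(x_T,x_n)$ is an $\epsilon$-CoE, then $\mathbf x$ is an $m\epsilon$-NE.*

*Proof.* The two definitions impose the same condition on the adversary. For $i\in T$, independence gives $g_i(a,b)=x_i(a)\bigl(u_i(b,\mathbf x_{-i})-u_i(a,\mathbf x_{-i})\bigr)$, so
$$r_i(\mathbf x)=\sum_{a\in A_i}\max_{b\in A_i}g_i(a,b).$$
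There are at most $m$ terms, and each is nonnegative (take $b=a$). Both claims follow. ∎

The next lemma is standard. We include its proof, using the map of Gul, Pearce and Stacchetti [8], to show that nothing beyond (F1) is involved.

**Lemma 2.** *Every finite game has an NE, and finding an $\epsilon$-NE is in PPAD.*

*Proof.* Rescale the utilities to $[0,1]$, and $\epsilon$ accordingly. Put $w_i(a)=u_i(a,\mathbf x_{-i})$, and let $F_i(\mathbf x)$ be the Euclidean projection of $x_i+w_i$ onto $X_i$:
$$F_i(\mathbf x)(a)=\max\{0,\;x_i(a)+w_i(a)-t_i\}.$$
Here $t_i$ makes the entries sum to $1$ and is found by sorting. Projections are nonexpansive and each $w_i(a)$ is $1$-Lipschitz in the $\ell_1$ norm, so (F1) applies.

Suppose $\|F(\mathbf x)-\mathbf x\|_\infty\le\delta$. Then $w_i(b)\le t_i+\delta$ for every $b$, and $w_i(a)\ge t_i-\delta$ whenever $x_i(a)>\delta$. Hence $x_i(a)(w_i(b)-w_i(a))\le2\delta$ for all $a,b$, and $r_i(\mathbf x)\le2m\delta$. Take $\delta=0$ for existence and $\delta=\epsilon/(2m)$ for membership. ∎

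Lemmas 1 and 2 together show that a CoE always exists.

### 4.2 Complexity of Finding a CoE

We use the dummy player of [15]. Given a two-player game $G$ between players $2$ and $3$, let $G^+$ be the game obtained by adding a player $1$ with a single action and utility $-u_2-u_3$. It is zero-sum, with team $\{1,2\}$. Every team strategy in $G^+$ is a product distribution, so Lemma 1 gives
$$\text{the CoEs of }G^+\text{ are the NEs of }G,\qquad\text{and}\qquad u_T=-u_3.\tag{2}$$

*Proof of Theorem 1(a).* By Lemma 1, an $\epsilon$-NE yields an $\epsilon$-CoE. The conversion takes polynomial time, since $x_T$ has no more entries than a utility table. Membership therefore follows from Lemma 2. By Lemma 1 again, any $(\epsilon/m)$-CoE of $G^+$, and in particular any exact CoE, is an $\epsilon$-NE of $G$. Hardness follows from (F2). ∎

### 4.3 Complexity of the Team-Maximizing CoE

Let $H=(V,E)$ be a simple graph with $V\neq\emptyset$, and let $\alpha=\alpha(H)$. In the **vertex–edge game** $G_H$, player $2$ names a vertex or an edge, and player $3$ names a vertex $w$. Table 1 gives the utilities.

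| Action of player 2 | $u_2$ | $u_3$ |
|---|---|---|
| vertex $v$ | $[w=v]$ | $[w=v]$ |
| edge $e$ | $[w\in e]$ | $1$ |

*Table 1: The game $G_H$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.*

**Theorem 2.** *The least utility of player $3$ in an NE of $G_H$ is $1/\alpha$.*

*Proof.* Let both players play uniformly on the same maximum independent set. A vertex earns either player $1/\alpha$ if it lies in the set, and $0$ otherwise. An edge has at most one end in the set, so it earns player $2$ at most $1/\alpha$. This is therefore an NE with $u_3=1/\alpha$.

Now let $(x,y)$ be any NE, and put $\lambda=u_2(x,y)\ge\max_v y(v)>0$. Each vertex $v$ in the support of $x$ is a best response, so $y(v)=\lambda$. No two of these vertices are adjacent, because the edge joining them would earn $2\lambda>\lambda$. Choose a nonempty independent set $I$ that contains them all. By playing uniformly on $I$, player $3$ would earn $1/|I|$ against each of these vertices and $1$ against every edge. Hence $u_3(x,y)\ge1/|I|\ge1/\alpha$. ∎

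*Proof of Theorem 1(b).* The three-player zero-sum game $G_H^+$ can be written down in polynomial time. By (2) and Theorem 2, each of its TMCoEs has team utility $-1/\alpha$, and so reveals $\alpha$. Apply (F3). ∎

This completes the proof of Theorem 1.

## 5 Computation in Consistent Games

### 5.1 Consistent Constraints

**Definition 2** ([15]). A zero-sum adversarial team game has **consistent constraints** if each $i\in T$ has a constant $k_i>0$ with the following property. For all $a,b,x_T,x_n$, replacing $u_i$ by $u_T$ on the right side of (1) gives $k_i\,g_i(a,b)$.

Regard $u_T$ as a matrix with rows $\mathbf A_T$ and columns $A_n$, and let $U^\star=\max_{x_T}\min_{x_n}u_T(x_T,x_n)$. By the minimax theorem, its saddle points are the pairs consisting of a maxmin and a minmax strategy. They all have value $U^\star$, and linear programming finds one in polynomial time. The following proof condenses that of [15, Theorems 6 and 9].

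**Theorem 3.** *In a zero-sum game with consistent constraints, every saddle point of $u_T$ is a TMCoE. Hence a TMCoE is computable in polynomial time.*

*Proof.* At a saddle point the adversary best-responds. Making member $i$ play $b$ in place of $a$ produces another team strategy and changes $u_T$ by $k_i\,g_i(a,b)$. This change cannot be positive, so the saddle point is a CoE. In any CoE $(x_T,x_n)$ the adversary best-responds, so $u_T(x_T,x_n)=\min_{x_n'}u_T(x_T,x_n')\le U^\star$. ∎

### 5.2 Exchangeability

The proof also shows that the team strategy of every TMCoE is maxmin. Pairing it with any minmax strategy of the adversary therefore gives a TMCoE again.

Theorems 7 and 8 of [15] assert more: that every TMCoE is a saddle point, and that the components of any two TMCoEs can be exchanged. Neither assertion holds, even with identical utilities.

**Proposition 1.** *There is a three-player zero-sum game with $u_1=u_2$ that has TMCoEs $(x_T,x_3)$ and $(x_T',x_3')$ such that $(x_T,x_3)$ is not a saddle point and $(x_T',x_3)$ is not a CoE.*

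*Proof.* The players choose $a,b,c\in\{0,1\}$, with $u_1=u_2=abc$ and $u_3=-2abc$. The constraints are consistent with $k_i=2$, and $U^\star=0$. No single player can gain at $((0,0),1)$ or at $((1,1),0)$. Both profiles have team utility $0$, so both are TMCoEs. The first is not a saddle point, since the team gains by moving jointly to $(1,1)$. The exchanged profile $((1,1),1)$ is not a CoE, since the adversary prefers $c=0$. ∎

## 6 Discussion

### 6.1 Relationship to Earlier Reductions

Hardness of optimizing over two-player NEs goes back to Gilboa and Zemel [7], as does encoding a vertex set by uniform play on it. Their reduction from Clique controls the probabilities through extra actions whose payoffs depend on the target size. Kothari and Mehta [10] give a related reduction from Independent Set. McLennan and Tourky [11] simplified and refined the results of [7] using imitation games, in which one player is paid for matching the other. Codenotti and Štefankovič [4] proved hardness results for games with utilities in $\{0,1\}$. Bilò and Mavronicolas [2] extended these to symmetric games and to many properties, including small equilibrium utilities, by combining gadget games, a reduction from 3SAT and a symmetrization.

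Thus the hardness of finding low-payoff NEs, even with utilities in $\{0,1\}$, is not new. Our contribution is the game $G_H$ and its analysis, which we have not seen elsewhere. Its matching payoffs are those of imitation games. Its edge actions reward a player for exposing a violated constraint, as the clause actions of [5] do. The value $1/\alpha$ recalls the Motzkin–Straus theorem [12], which we do not use.

The saving comes from giving the adversary its highest utility against every edge. Equilibria that use edges then need not be excluded. We also never have to force uniform play, add a default action, or place a threshold in the payoffs.

### 6.2 Complexity Remarks

Neither remark is needed for the proofs above.

**Exact CoEs can be irrational.** Let three players choose $a,b,c\in\{0,1\}$, with
$$u_1=a(2b-c),\qquad u_2=b(c-2a),\qquad u_3=c(1-8ab).$$
In a CoE, put $z=x_3(1)/2\in[0,\tfrac12]$ and $p_{ab}=x_T(a,b)$. The four incentive constraints of the team imply
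$$z^2p_{00}\le z(1-z)p_{10}\le(1-z)^2p_{11}\le z(1-z)p_{01}\le z^2p_{00}.$$
All terms are equal and the $p_{ab}$ sum to $1$, so $p_{11}=z^2$. The adversary thus earns $1-2x_3(1)^2$ from action $1$ and earns $0$ from action $0$. This rules out $x_3(1)\in\{0,1\}$, so the adversary is indifferent and $x_3(1)=1/\sqrt2$. This is why Theorem 1(a) includes a precision.

**NP-hardness tolerates inverse-polynomial error.** Let $(x,y)$ be an $\epsilon$-CoE of $G_H^+$, let $q=|V|$, and let $\lambda=\max_b u_2(b,y)\ge1/q$. The vertices with $y(v)>\lambda/2$ form an independent set. Every other vertex satisfies $x(v)\lambda/2\le\epsilon$, so together these carry probability at most $2q^2\epsilon$ under $x$. The deviation used in Theorem 2 now gives $u_3(x,y)\ge1/\alpha-3q^2\epsilon$.

Take $\epsilon=1/(12q^4)$. Any $\epsilon$-CoE with $u_T\ge-1/\alpha-\epsilon$ then has $u_3$ within $1/(4q^2)$ of $1/\alpha$. This determines $\alpha$, because the numbers $1,\frac12,\dots,\frac1q$ are more than $1/q^2$ apart.

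## 7 Conclusion

Zhang's complexity classification follows from standard facts and two observations. Under independent play, a team member's regret is the sum of her best gains over the possible recommendations. In the vertex–edge game, the vertices that the team plays in equilibrium form an independent set. The first observation gives existence and PPAD-completeness, and the second gives NP-hardness. In zero-sum games with consistent constraints a TMCoE can be found by linear programming, although TMCoEs need not be exchangeable.
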